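# When Alignment Backfires: The Exact Stability Threshold of Preconditioner Averaging in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAC counters preconditioner drift by *alignment*: every client starts each round from the average of the clients' preconditioner states. We show that alignment can turn a convergent method into a divergent one, and we determine when. The setting is strongly convex quadratic clients with a common minimizer, exact gradients and small steps. Here the unaligned method always converges. We prove two results.

(i) **Rigidity.** With at least two local steps, consider continuous spectral preconditioners that decrease to zero as curvature grows. The undamped Newton inverse is the only one that alignment never destabilizes. All others fail already in dimension two, on global objectives with condition number arbitrarily close to one.

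(ii) **An exact threshold.** For inverse-root preconditioners in dimension $d$ with condition number $\kappa$, the tolerable relative difference between client and global Hessians is
$$\frac{\pi\tau_*+o(1)}{\min\{\log d,\ \log\log\kappa\}}.$$
Here $\tau_*$ is the first positive zero of $\sum_{k=1}^K\cos((1-\rho^k)\tau)$, $K$ is the number of local steps, and $\rho$ is the decay factor of the state. Below the threshold, FedPAC keeps the centralized rate up to a constant. Above it, two clients can make it diverge, whatever the strength of its correction step.

## 1 Introduction

Matrix optimizers such as Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2024) accumulate a curvature statistic and use it to precondition the gradient. In federated learning (FL), each client accumulates a different statistic. Liu et al. (2026) call the resulting disagreement *preconditioner drift* and address it with FedPAC. Their method has two parts. *Alignment* restarts all clients from the averaged state. *Correction* mixes the previous global direction into each local step. Their experiments show substantial gains, and their analysis treats drift as an error term that should be made small.

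Alignment also changes the algebra of the iteration. During a round, an aligned client preconditions with a mixture of global and local curvature. This mixture need not commute with the client's Hessian or with the global one. We therefore ask:

*Can alignment make a federated optimizer diverge on a problem that it solves without alignment?*

On quadratics, both extremes are safe. If every client uses only its own curvature, the averaged preconditioned Hessian is symmetric positive definite. The same holds if every client uses only the global curvature. We show that the mixtures in between can produce a negative eigenvalue, so that reducing the step size does not help. This leads to a quantitative question:

*How much heterogeneity can alignment tolerate?*

A direct bound by products of norms gives stability only when the heterogeneity is below a negative power of the condition number. The true tolerance is much larger, but it does tend to zero. Our contributions are:

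- **A classification of safe preconditioners** (Theorem 4.4). With two or more local steps, only $\varphi(t)=c/t$ is always safe. Even damping Newton's inverse destroys this property.
- **A guarantee at the centralized rate** (Theorem 4.5(a)). It holds for inverse roots, any damping and any number of clients, up to relative heterogeneity of order $1/\min\{\log d,\log\log\kappa\}$.
- **A two-client construction that matches the leading constant** (Theorem 4.5(b)). In particular, no fixed relative accuracy of the client Hessians is enough for stability. The instability also occurs when the state is built from stochastic gradient outer products (Corollary 4.6).

## 2 Related Work

### 2.1 First-order FL with heterogeneous clients

FedAvg (McMahan et al., 2017) averages local gradient steps. On quadratics it minimizes a surrogate quadratic (Charles and Konečný, 2021), so at small steps heterogeneity can move its limit but cannot destabilize it. FedCM (Xu et al., 2021) adds the previous global direction to each local step, as FedPAC's correction does.

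### 2.2 Preconditioned optimization in FL

Wang et al. (2021) show that client-specific preconditioners can shift the fixed point by an amount that does not vanish with the step size. Their fixed-point theorem assumes contractive client maps. FedPM (Ishii et al., 2025) changes the aggregation of parameters so that one local step reproduces a global Newton step. Zhang et al. (2026) study divergence caused by oversized steps when a client underestimates curvature.

The closest works are FedPAC and FedMIX-P (Liu, 2026). The latter observes that states separate again after alignment, and mixes a shared operator with a local one at every step. It also gives a two-client example with a nonstationary fixed point. The guarantees in these two papers assume bounded gradient second moments or globally bounded gradient heterogeneity, and they contain a drift term.

The failure studied here is different. The fixed point is correct, the step is arbitrarily small, and removing alignment restores convergence. We know of no earlier classification or sharp threshold for this effect.

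### 2.3 Perturbation of matrix roots

Triangular truncation has norm of order $\log d$ (Kwapień and Pełczyński, 1970), with leading constant $1/\pi$ (Angelos et al., 1992). This logarithm appears in relative perturbation bounds for Cholesky factors (Drmač et al., 1994) and square roots (Mathias, 1997). A related double logarithm appears for the operator absolute value (Aleksandrov and Peller, 2011). Our multiplier estimate is of the same kind, and uses the standard Fourier method (see Hiai and Kosaki, 1999).

We also use Szegő's theory of Toeplitz factorization (Grenander and Szegő, 1958) and wave-packet approximate eigenvectors (Trefethen and Embree, 2005). These tools describe how far one matrix root can move. Our main task is to turn that movement into a negative eigenvalue of the client average without losing the constant.

## 3 The Aligned Iteration

### 3.1 Problem Setup

An *instance* consists of $N$ clients with losses
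$$f_i(x)=\tfrac12x^\top H_ix,\qquad H_i\succ0 .$$
The global Hessian is $B=\frac1N\sum_iH_i$. All losses are minimized at $0$. Norms are Euclidean or spectral, and $\operatorname{cond}(B)=\|B\|\|B^{-1}\|$.

### 3.2 FedPAC with a Spectral Preconditioner

The state $\Theta$ is an exponential moving average of the local Hessian. The preconditioner is $\varphi(\Theta)$, where the scalar function $\varphi$ acts on eigenvalues. Fix $K\ge1$, $\rho\in(0,1)$ and a correction weight $\beta\in[0,1)$.

> **Algorithm 1 (FedPAC of Liu et al., with a Hessian state).** Start from $x^0$, $\Theta^0\succeq0$ and $g^0=0$. In round $r$:
>
> 1. *Alignment.* Each client sets $x_i^{r,0}=x^r$ and $\Theta_i^{r,0}=\Theta^r$.
> 2. *Corrected local steps.* For $k=1,\dots,K$,
> $$\Theta_i^{r,k}=\rho\,\Theta_i^{r,k-1}+(1-\rho)H_i,$$
> $$x_i^{r,k}=x_i^{r,k-1}-\eta\big[(1-\beta)\varphi(\Theta_i^{r,k})H_ix_i^{r,k-1}+\beta g^r\big].$$
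> 3. *Aggregation.* The server sets $x^{r+1}=\frac1N\sum_ix_i^{r,K}$, $\ \Theta^{r+1}=\frac1N\sum_i\Theta_i^{r,K}$ and $g^{r+1}=(x^r-x^{r+1})/(\eta K)$.

The *unaligned* method sets $\Theta_i^{r,0}=0$ instead. With $\beta=0$, it is the baseline FedSOA of Liu et al. We refresh the state before using it, as in their detailed SOAP and Sophia listings. Remark 4.7 treats the other order.

### 3.3 Relative Preconditioner Drift

Put $t_k=1-\rho^k$. Then $\Theta_i^{r,k}=(1-t_k)\Theta^r+t_kH_i$, and $\Theta^r\to B$ geometrically.

**Definition 1 (Relative heterogeneity).** *Let $Y_i=B^{-1/2}H_iB^{-1/2}-I$ and $\delta=\max_i\|Y_i\|$.*

Since $B^{-1/2}(\Theta_i^{r,K}-\Theta^{r+1})B^{-1/2}=t_KY_i$, the quantity $t_K\delta$ is the largest preconditioner drift relative to the global curvature.

**Definition 2 (Stability).** *The round matrix is*
$$A=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\varphi\big((1-t_k)B+t_kH_i\big)H_i .$$
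*An instance is stable if all eigenvalues of $A$ have positive real part. It is unstable if some eigenvalue has negative real part.*

## 4 Theoretical Analysis

We use two assumptions. The second is a special case of the first. Proofs are in the appendices.

**Assumption 4.1 (Decaying preconditioner).** *The function $\varphi:(0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $\varphi(t)\to0$ as $t\to\infty$.*

**Assumption 4.2 (Inverse root).** *$\varphi(t)=(t+\epsilon)^{-p}$ with $0<p<1$ and $\epsilon\ge0$.*

**Proposition 4.3 (The round matrix decides convergence).** *Under Assumption 4.1, fix an instance, $\Theta^0$ and $\beta$. The following hold for all sufficiently small $\eta>0$.*

*(a) If the instance is stable, Algorithm 1 converges geometrically from every $x^0$.*

*(b) If it is unstable, then $\limsup_r\|x^r\|^{1/r}>1$ for every $x^0$ outside a proper subspace.*

*(c) The unaligned method converges geometrically from every $x^0$, whatever the instance.*

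**Theorem 4.4 (Only Newton's preconditioner is always safe).** *Let Assumption 4.1 hold.*

*(a) If $\varphi(t)=c/t$, or if $K=1$ and $\varphi(t)=c/(t+\epsilon)$ with $\epsilon\ge0$, then every instance is stable.*

*(b) In every other case, for every $\kappa>1$, there is an unstable instance in dimension two with $\operatorname{cond}(B)<\kappa$.*

The instances in (b) are strongly heterogeneous. For nearly identical clients, the relevant function is
$$\mathsf c(\tau)=\frac1K\sum_{k=1}^K\cos(t_k\tau).$$
It decreases strictly on $[0,\pi/t_K]$. Concavity of $k\mapsto t_k$ gives $t_k/t_K\ge k/K$, so $\mathsf c(\pi/t_K)\le-1/K$. Hence $\mathsf c$ has a unique zero $\tau_*\in(0,\pi/t_K)$.

**Theorem 4.5 (Exact stability threshold).** *Under Assumption 4.2, for every $\nu\in(0,1)$ there is $\Lambda_0=\Lambda_0(\nu,p,\rho,K)$ such that the following hold whenever*
$$\Lambda:=\min\{\log d,\ \log\log\kappa\}\ge\Lambda_0 .$$

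*(a) Every instance of dimension at most $d$ with $\operatorname{cond}(B)\le\kappa$ and*
$$\delta\le(1-\nu)\,\pi\tau_*/\Lambda$$
*is stable. Moreover, put $D=B\varphi(B)$ and $\|x\|_*^2=x^\top\varphi(B)^{-1}x$. There is $c_0=c_0(\nu,p,\rho,K,\beta)>0$ such that $\Theta^0=B$ and $\eta=c_0/(K\|D\|)$ give*
$$\|x^r\|_*^2\le4\Big(1-\frac{c_0^2}{\operatorname{cond}(D)}\Big)^r\|x^0\|_*^2 .$$

*(b) There is an unstable instance with two clients, dimension at most $d$, $\operatorname{cond}(B)\le\kappa$ and*
$$\delta\le(1+\nu)\,\pi\tau_*/\Lambda .$$

Centralized gradient descent preconditioned by $\varphi(B)$ has the same dependence on $\operatorname{cond}(D)$ as in (a). For $K=1$, the constant $\pi\tau_*$ equals $\pi^2/(2(1-\rho))$. As $K\to\infty$ with $\rho$ fixed, it tends to $\pi^2/2$.

The instability does not require access to Hessians. Given an instance, take a matrix parameter $(x\mid X')\in\mathbb R^{d\times(d+1)}$ and sample losses $f_i(x)+s\operatorname{tr}(H_i^{1/2}X')$, where $s$ is a uniform random sign. For a stochastic gradient $G$, *one-sided Shampoo* updates $\Theta\leftarrow\rho\Theta+(1-\rho)GG^\top$ and uses the direction $\varphi(\Theta)G$.

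**Corollary 4.6 (States built from gradients).** *Under Assumption 4.1, take an unstable instance and use one-sided Shampoo as the local optimizer. There is $a>0$ such that the following holds for all sufficiently small $\eta$. With alignment, there are arbitrarily small $x^0$ for which $x^r$ leaves the ball of radius $a$. Without alignment, $x^r\to0$ from all sufficiently small $x^0$. Both statements hold for every realization of the noise.*

**Remark 4.7 (Order of operations).** If the state is used before it is refreshed, the weights become $t_0,\dots,t_{K-1}$. The proof of Theorem 4.5 uses only that the weights lie in $[0,1)$ and that $\mathsf c(\pi/\max_kt_k)<0$. By strict concavity, this holds for the new weights when $K\ge3$. The theorem then holds with $A$ and $\tau_*$ defined from them.

**(1) Where does the threshold come from?** In suitable coordinates, the preconditioner at step $k$ almost preserves lengths, but can turn a vector through an angle of about $t_k\delta\Lambda/\pi$. Two clients can turn it in opposite directions. Their average progress along that vector is then $\mathsf c(\delta\Lambda/\pi)$, which vanishes at the threshold. The leading constant does not depend on the root $p$, the damping $\epsilon$ or the correction weight $\beta$.

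**(2) What does this mean at realistic sizes?** The tolerance is generous. For $\varphi(t)=t^{-1/2}$, every instance with $\operatorname{cond}(B)\le10^{16}$ and $\delta\le0.45$ is stable, for all $d,N,K,\rho$ (Appendix C, Step 5).

**(3) How does this fit with FedPAC's guarantee?** Theorem 5.7 of Liu et al. assumes that gradient second moments stay bounded along the run. Our divergent runs have smooth losses and no noise. For inverse roots, the preconditioner is also coercive, bounded and Lipschitz on a compact convex set containing all states used. So these conditions do not imply the moment bound.

**(4) Can the failure be avoided?** In this model it can. Keep the local state unaligned, and apply $(1-\lambda)\varphi(B)+\lambda\varphi(t_kH_i)$ with $\lambda\in[0,1]$. The server recovers $B$ by averaging the final states and dividing by $t_K$. The round matrix is then symmetric positive definite. Mixing operators is the idea of FedMIX-P. The only change here is that the local state is not warm-started.

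## 5 Conclusion

Reducing preconditioner drift by alignment does not always improve stability. Among decaying spectral preconditioners with several local steps, only Newton's inverse is safe on all quadratic instances. For inverse roots, the worst-case tolerance is $(\pi\tau_*+o(1))/\min\{\log d,\log\log\kappa\}$. Two clients attain it, and the correction step does not move it.

## 6 Limitations and Future Work

**Model.** We treat quadratics, full participation and one-sided preconditioners. Two-sided SOAP, clipping in Sophia and orthogonalization in Muon are not covered. **Scale.** The two-client examples are extremely ill-conditioned, and the planar examples may need many clients. Divergence can be slow, and the step-size range in Proposition 4.3 depends on the instance. We report no experiments and do not claim that the instability occurs in the benchmarks of Liu et al. **Finite sizes.** The exact threshold for fixed $d$ and $\kappa$ remains open.

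## Impact Statement

This work is theoretical. It may help designers of federated systems decide how to synchronize optimizer states.

## Appendix A: Proofs of Proposition 4.3 and Corollary 4.6

### A.1 Setup and Notation

Put $D=B\varphi(B)$, $h=\eta K$, $\theta=h\|D\|$ and $\xi^r=B^{1/2}x^r$. Define
$$F_i^{r,k}=D^{-1}B^{1/2}\varphi(\Theta_i^{r,k})H_iB^{-1/2},\qquad J_r=\frac1{NK}\sum_{i,k}F_i^{r,k},\qquad J=D^{-1}B^{1/2}AB^{-1/2}.$$
Then $A$ is similar to $DJ$. In Algorithm 1, the matrices $F_i^{r,k}$ are bounded and independent of $\eta$ and $x^0$, and $J_r\to J$.

### A.2 A Key Lemma: Removing the Correction

We use the usual auxiliary sequence for momentum methods (see Yu et al., 2019). The lemma does not depend on how the states are generated.

**Lemma A.1.** *Suppose that all $\|F_i^{r,k}\|\le M$. If $\theta$ is small enough in terms of $M$ and $\beta$, there are vectors $z^r$ with $z^0=\xi^0$ and*
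$$z^{r+1}=z^r-hD(J_rz^r+e^r),\qquad\|e^r\|\le C\theta\|z^r\|.$$
*Also $\|z^r-\xi^r\|\le C\theta\|\xi^r\|$, and the same bound holds in the norm $\|D^{-1/2}\cdot\|$. Here $C=C(M,\beta)$.*

*Proof.* Let $\gamma^r=D^{-1}B^{1/2}g^r$ and $\xi_i^k=B^{1/2}x_i^{r,k}$. A local step reads
$$\xi_i^k=\xi_i^{k-1}-\eta D\big[(1-\beta)F_i^{r,k}\xi_i^{k-1}+\beta\gamma^r\big].$$
Assume inductively that $\|\gamma^r\|\le2M\|\xi^r\|$, which is true for $r=0$. If $M\theta\le\frac12$, summing the local steps gives $\max_k\|\xi_i^k-\xi^r\|\le6M\theta\|\xi^r\|$. Therefore
$$\gamma^{r+1}=(1-\beta)J_r\xi^r+\beta\gamma^r+O(\theta\|\xi^r\|),\qquad\xi^{r+1}=\xi^r-hD\gamma^{r+1}.$$
So $\|\gamma^{r+1}\|\le((1+\beta)M+C\theta)\|\xi^r\|$ and $\|\xi^{r+1}\|\ge(1-C\theta)\|\xi^r\|$. Since $\beta<1$, the induction closes for small $\theta$.

Set $z^r=\xi^r-\frac\beta{1-\beta}hD\gamma^r$. The comparisons with $\xi^r$ follow from $h\|D\gamma^r\|\le2M\theta\|\xi^r\|$ and $h\|D^{1/2}\gamma^r\|\le2M\theta\|D^{-1/2}\xi^r\|$. Finally, $z^{r+1}=\xi^r-hD\gamma^{r+1}/(1-\beta)$. Substituting the expression for $\gamma^{r+1}$ gives the recursion. ∎

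### A.3 Proof of Proposition 4.3

**(a)** Lyapunov's theorem gives $Q\succ0$ with $Q\,DJ+(DJ)^\top Q=I$. Let $V(z)=z^\top Qz$. By Lemma A.1,
$$V(z^{r+1})\le V(z^r)-\tfrac h2\|z^r\|^2$$
whenever $h$ and $\|J_r-J\|$ are small. The latter holds for $r\ge r_0$, with $r_0$ independent of $\eta$.

**(b)** Choose $\sigma>0$ so that $T=DJ+\sigma I$ has an eigenvalue with negative real part and none on the imaginary axis. Split the space into the invariant subspaces of $T$ for the two open half-planes, and solve a Lyapunov equation on each. This gives a symmetric $Q$ with $QT+T^\top Q\preceq-I$ that is positive definite on the subspace for the left half-plane. For $V(z)=z^\top Qz$, Lemma A.1 gives
$$V(z^{r+1})\ge(1+2\sigma h)V(z^r)\tag{1}$$
whenever $h$ and $\|J_r-J\|$ are small.

Take $\xi^0$ with $V(\xi^0)>0$. Then $z^{r_0}=\xi^0+O(r_0h\|\xi^0\|)$, so $V(z^{r_0})>0$ for small $h$. By (1), this trajectory grows exponentially. The iterates are linear in $x^0$, so the initial points with $\limsup_r\|x^r\|^{1/r}\le1$ form a proper subspace.

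**(c)** Without alignment, $\Theta_i^{r,k}=t_kH_i$. The round matrix becomes $\frac1{NK}\sum_{i,k}\varphi(t_kH_i)H_i\succ0$, and the argument for (a) applies. ∎

### A.4 Proof of Corollary 4.6

The stochastic gradient is $G=(H_ix\mid sH_i^{1/2})$, so $GG^\top=H_i+H_ixx^\top H_i$. Thus the states and the first column do not depend on the noise. Every state used is at least $(1-\rho)H_i$, so Lemma A.1 applies.

While the global iterates stay in the ball of radius $a$, the local iterates are $O(a)$. The states are then within $O(a^2)$ of those in Algorithm 1. For small $a$, inequality (1) therefore holds from round $r_0$ until the iterates leave the ball. Starting from any small nonzero multiple of the vector chosen in (b), they must leave it. Without alignment, the Lyapunov function from (c) decreases geometrically near $0$ for the same reason. ∎

## Appendix B: Proof of Theorem 4.4

**Part (a).** Take $c=1$ and put $B_k=\rho^kB+\epsilon I$. Then
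$$B_k(B_k+t_kH_i)^{-1}H_i=(H_i^{-1}+t_kB_k^{-1})^{-1}\succ0.$$
If $\epsilon=0$ or $K=1$, every $B_k$ is a positive multiple of $B_1$. Hence $B_1A$ is symmetric positive definite, and the eigenvalues of $A$ are positive.

**Part (b).** Suppose that no planar instance with $\operatorname{cond}(B)<\kappa$ is unstable. Then all such instances have $\det A\ge0$. We show that $\varphi$ has one of the forms in (a).

Fix $B=\operatorname{diag}(b_1,b_2)$ with $1<\operatorname{cond}(B)<\kappa$. For $H\succeq0$ and $b>0$, define
$$S(H)=\sum_k\varphi(\rho^kB+t_kH)H,\qquad\psi(b)=\sum_k\varphi(\rho^kb),\qquad\chi(b)=\sum_k\frac{\rho^k}{t_k}\varphi(\rho^kb).$$

**Step 1: Isolate two clients.** We claim that $\det(S(H)+S(H'))\ge0$ for all $H,H'\succeq0$.

Choose $w\in(0,\frac13)$ with $w(H+H')\prec B$. Among $N$ clients, give $\lfloor wN\rfloor$ the Hessian $H$, and equally many the Hessian $H'$. Give one client $H_0=NB-\lfloor wN\rfloor(H+H')$, and give the rest $0$. The mean is $B$. Both eigenvalues of $H_0$ are of order $N$, so $S(H_0)/N\to0$ by Assumption 4.1. Hence
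$$KA\to w\big(S(H)+S(H')\big)\qquad(N\to\infty).$$
A negative determinant would persist for large finite $N$, and also after adding a small multiple of $I$ to every Hessian. That would give an unstable instance.

**Step 2: A direction must stay constant.** For a unit vector $v$ and $h\ge0$, put
$$u(h,v)=\sum_k\varphi(\rho^kB+t_kh\,vv^\top)v .$$
Then $S(hvv^\top)=h\,u(h,v)v^\top$. For $h,h'>0$, Step 1 gives
$$\det[u(h,v),u(h',v')]\cdot\det[v,v']\ge0 .$$
The second factor changes sign as $v'$ passes through $v$, so the first vanishes at $v'=v$. Letting $h'\to0$ shows that $u(h,v)$ is parallel to $\psi(B)v$ for every $h$.

**Step 3: Let $h\to\infty$.** Let $v$ have two nonzero coordinates, and let $v_\perp$ be a unit vector orthogonal to it. Put
$$\omega=v_\perp^\top Bv\ne0,\qquad b=v_\perp^\top Bv_\perp,\qquad\psi[b_1,b_2]=\frac{\psi(b_1)-\psi(b_2)}{b_1-b_2}.$$
The eigenvalues of $M_k=\rho^kB+t_khvv^\top$ satisfy $t_kh\le\mu_k^+\le t_k(h+C)$ and $\mu_k^-\to\rho^kb$. The unit eigenvector for $\mu_k^-$ has inner product $O(1/h)$ with $v$. Hence
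$$v_\perp^\top\varphi(M_k)v=\rho^k\omega\,\frac{\varphi(\mu_k^+)-\varphi(\mu_k^-)}{\mu_k^+-\mu_k^-},\qquad v^\top\varphi(M_k)v=\varphi(\mu_k^+)+O(h^{-2}).$$
In particular, $h\,v_\perp^\top u(h,v)\to-\omega\chi(b)$. Also $v_\perp^\top\psi(B)v=\omega\,\psi[b_1,b_2]$. Step 2 now yields
$$\psi[b_1,b_2]\;h\sum_k\varphi(\mu_k^+)\ \longrightarrow\ -\chi(b)\,v^\top\psi(B)v\ne0.\tag{2}$$
So $h\sum_k\varphi(\mu_k^+)$ has a limit $\ell\in(0,\infty)$.

With $\Phi(h)=\sum_k\varphi(t_kh)$, monotonicity gives $\Phi(h+C)\le\sum_k\varphi(\mu_k^+)\le\Phi(h)$. It follows that $\ell=\lim_{h\to\infty}h\Phi(h)$, which does not depend on $B$ or $v$. Letting $v\to(1,0)$ in the identity given by (2), and rearranging, we obtain
$$\frac{1/\psi(b_1)-1/\psi(b_2)}{b_1-b_2}=\frac{\chi(b_2)}{\ell\,\psi(b_2)}.$$
The right side does not depend on $b_1$. Thus $1/\psi$ is affine near every point, and hence on $(0,\infty)$, with positive slope. Consequently
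$$\psi(b)=\frac c{b+\epsilon},\qquad\chi=\gamma\psi$$
for constants $c,\gamma>0$ and $\epsilon\ge0$. If $K=1$, then $\psi(b)=\varphi(\rho b)$ and the proof is complete.

**Step 4: Rule out damping when $K\ge2$.** Expanding both sides as double sums shows that $\sum_k\frac{\rho^k}{t_k}\psi(\rho^kb)=\sum_k\chi(\rho^kb)$. Therefore
$$\sum_k\frac{\rho^k/t_k-\gamma}{\rho^kb+\epsilon}=0\qquad\text{for all }b>0.$$
If $\epsilon>0$, the poles are distinct, so every numerator vanishes. This is impossible because $\rho^k/t_k$ decreases strictly in $k$. Hence $\psi(b)=c/b$.

The identity $\psi(b)-\psi(\rho b)=\varphi(\rho b)-\varphi(\rho^{K+1}b)$ now gives $\varphi(t)-\varphi(\rho^{-K}t)=c'/t$ for a constant $c'$. Summing along $t,\rho^{-K}t,\rho^{-2K}t,\dots$ and using $\varphi(\infty)=0$ gives $\varphi(t)=c''/t$. ∎

## Appendix C: Proof of Theorem 4.5(a)

### C.1 Setup and Notation

For symmetric $Y$ with $\|Y\|\le\frac12$, define
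$$W(Y)=\varphi(B)^{-1}B^{-1/2}\,\varphi(B+B^{1/2}YB^{1/2})\,B^{1/2}.$$
The matrix $J$ of Appendix A is then
$$J=\frac1{NK}\sum_{i,k}W(t_kY_i)(I+Y_i).\tag{3}$$
We have $\varphi(t)=\int(t+s)^{-1}d\mu(s)$, where $d\mu(s)=c_p(s-\epsilon)^{-p}ds$ on $(\epsilon,\infty)$ and $c_p=\sin(\pi p)/\pi$. Put $R_s=B(B+sI)^{-1}$. Since $B+sI+YB=(I+YR_s)(B+sI)$,
$$W(Y)=\int\varphi(B)^{-1}(B+sI)^{-1}(I+YR_s)^{-1}\,d\mu(s).\tag{4}$$

### C.2 A Multiplier Bound

For real $z_1,\dots,z_d$ and $|q|\le\frac12$, let $\mathcal S_q$ multiply entry $(j,l)$ of a matrix by $k_q(z_l-z_j)$, where
$$k_q(z)=\frac{e^{qz}-1}{2\sinh(z/2)} .$$
We write $\|\mathcal S_q\|$ for its norm with respect to the spectral norm.

**Lemma C.1.** *If $|q|<\frac12$, then $\|\mathcal S_q\|\le C_q$. If the $z_j$ lie in an interval of length $L$, then*
$$\|\mathcal S_{1/2}\|\le\min\{\Gamma(L),\ \Gamma(4d\log d)+1\},\qquad\Gamma(L)=\frac12+\frac{1+\log(1+L/\pi)}\pi .$$

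*Proof.* Multiplication of entries by $e^{\mathrm i\xi(z_l-z_j)}$ is a unitary conjugation. For $|q|<\frac12$, $k_q$ is a Schwartz function, so $\mathcal S_q$ is an absolutely convergent integral of such conjugations. This proves the first claim.

At the endpoint,
$$k_{1/2}(z)=\frac12+\frac12\tanh\frac z4=\frac12+2\int_0^\infty\frac{\sin\xi z}{\sinh2\pi\xi}\,d\xi .$$
Multiplication by $\sin\xi(z_l-z_j)$ has norm at most $\min\{1,\xi L\}$. For the second bound, differentiate in $\xi$ and use $\|[\operatorname{diag}(z),X]\|\le L\|X\|$. Splitting the integral at $1/L$ gives
$$\|\mathcal S_{1/2}\|\le\frac12+\frac1\pi+\frac1\pi\log\coth\frac\pi L\le\Gamma(L).$$

Finally, order the $z_j$ and shrink every consecutive gap larger than $4\log d$ to that value. The new points lie in an interval of length $4d\log d$. Each multiplier entry changes by at most $d^{-2}$. Comparison with the Frobenius norm shows that $\|\mathcal S_{1/2}\|$ changes by at most $1$. ∎

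### C.3 Proof of the Stability Bound

**Step 1: Remove the damping.** Suppose $\epsilon>0$, and put $T=B^{1/2}(B+\epsilon I)^{-1/2}$. Then $TW(Y)T^{-1}$ is the undamped matrix $W$ for the pair $(B+\epsilon I,\ TYT)$. This pair has no larger condition number or perturbation norm.

By (4), $W(Y)=I-\int U_sZ_sR_s\,d\mu(s)$, where
$$U_s=(B+\epsilon I)^p(B+sI)^{-1},\qquad Z_s=(I+YR_s)^{-1}Y,\qquad\|Z_s\|\le2\|Y\|.$$
Hence
$$TW(Y)T^{-1}-W(Y)=\int\big[(I-T)U_sZ_sR_s-TU_sZ_sR_s(T^{-1}-I)\big]\,d\mu(s).$$
For $s\ge\epsilon$, evaluation on the eigenvalues of $B$ gives
$$\|(I-T)U_s\|\le\epsilon^p/s,\qquad\|U_s\|\le\epsilon^{p-1},\qquad\|R_s(T^{-1}-I)\|\le\epsilon/(2s).$$
Since $\int s^{-1}d\mu(s)=\epsilon^{-p}$, we get $\|TW(Y)T^{-1}-W(Y)\|\le3\|Y\|$. Damping therefore contributes an error $O(\|Y\|)$. We take $\epsilon=0$ in Step 2.

**Step 2: Bound the rotation.** For $u\in[0,1]$, set
$$\Theta_u=B+uB^{1/2}YB^{1/2},\qquad V_q(u)=\Theta_u^{-q}B^q,\qquad X_u=\Theta_u^{-1/2}\dot\Theta_u\Theta_u^{-1/2}.$$
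Then $W(Y)=V_{p-1/2}(1)^\top V_{1/2}(1)$. The symmetric matrix $X_u$ is similar to $(I+uY)^{-1}Y$, so $\|X_u\|\le\|Y\|/(1-u\|Y\|)$.

In an eigenbasis, the derivative of a matrix function is entrywise multiplication by its divided differences (Bhatia, 1997, Theorem V.3.3). This gives
$$\dot V_q=-\mathcal S_q(X_u)V_q,$$
where $\mathcal S_q$ acts in an eigenbasis of $\Theta_u$ and the $z_j$ are the logarithms of its eigenvalues. Lemma C.1 and Grönwall's inequality give $V_{p-1/2}(1)=I+O_p(\|Y\|)$.

Write $V=V_{1/2}(1)$. Since $V^\top V=(I+Y)^{-1}$, we have $\|Vx\|=1+O(\|Y\|)$ for unit $x$. The direction of $V_{1/2}(u)x$ moves on the sphere at speed at most $\|\mathcal S_{1/2}(X_u)\|$. As $\operatorname{cond}(\Theta_u)\le3\kappa$, Lemma C.1 gives
$$\angle(x,Vx)\le\bar\Gamma\log\frac1{1-\|Y\|},\tag{5}$$
where
$$\bar\Gamma:=\min\{\Gamma(\log3\kappa),\ \Gamma(4d\log d)+1\}\le\frac{\Lambda+\log\Lambda+C}\pi .$$

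**Step 3: Average over local steps.** Let $\tau=(1-\nu/2)\tau_*$. For large $\Lambda$, the hypothesis on $\delta$ gives $\bar\Gamma\delta/(1-\delta)\le\tau$. With $Y=t_kY_i$, the angle in (5) is then at most $t_k\tau<\pi$. Steps 1 and 2 give, for every unit $x$,
$$x^\top W(t_kY_i)(I+Y_i)x\ge\cos(t_k\tau)-C_p\delta,\qquad\|W(t_kY_i)(I+Y_i)\|\le1+C_p\delta .$$
Since $\delta\to0$ as $\Lambda\to\infty$, (3) gives $x^\top Jx\ge c_1:=\mathsf c(\tau)/2>0$ for large $\Lambda$. The matrix $A$ is similar to $D^{1/2}JD^{1/2}$, whose symmetric part is positive definite. So the instance is stable.

**Step 4: Obtain the rate.** If $\Theta^0=B$, then $J_r=J$ for all $r$, and Lemma A.1 applies with $M=2$. For $E_r=(z^r)^\top D^{-1}z^r$ and small $\theta$, it gives
$$E_{r+1}\le E_r-h(2c_1-C\theta)\|z^r\|^2\le\Big(1-\frac{c_1\theta}{\operatorname{cond}(D)}\Big)E_r .$$
Choose $\theta=c_0\le c_1$ small enough. Since $\|D^{-1/2}\xi^r\|=\|x^r\|_*$, we have $E_0=\|x^0\|_*^2$ and $\|x^r\|_*^2\le4E_r$. This proves Theorem 4.5(a). ∎

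**Step 5: The numerical bound in Section 4.** Let $p=\frac12$ and $\epsilon=0$, so that $W=V$. The factor $I+Y_i$ turns a vector by at most $\arcsin\delta$. For $\kappa=10^{16}$ we have $\bar\Gamma\le\Gamma(38)<1.64$. If $\delta\le0.45$, each summand of (3) turns a vector by at most
$$\arcsin0.45+1.64\log(1/0.55)<1.45<\pi/2 .$$
Hence $J$ has positive definite symmetric part, and the instance is stable.

## Appendix D: Proof of Theorem 4.5(b)

It suffices to treat $\epsilon=0$. Indeed, multiply all Hessians by $L$. Then $\delta$ and $\operatorname{cond}(B)$ are unchanged, and $L^{p-1}A$ tends to the undamped round matrix as $L\to\infty$.

We construct two clients
$$H_\pm=B^{1/2}(I\pm Y)B^{1/2}.$$
A Toeplitz block of $Y$ will give $J^\top$ an approximate null vector. Two extra coordinates will then produce an exact negative eigenvalue of $A$. Implied constants depend only on $p,\rho,K$.

### D.1 A Key Lemma: Separated Scales Give a Triangular Factor

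Let $Y$ be symmetric of order $d'$, with $\|Y\|\le\frac12$. Let $\ell_j$ minimize $\ell^\top(I+Y)\ell$ among vectors whose $j$-th entry is $1$ and whose later entries are $0$. Call the minimum $\Delta_j$. The first $j$ entries of $\ell_j^\top(I+Y)$ are then $0,\dots,0,\Delta_j$. Define $W_\infty(Y)$ to be the lower triangular matrix with rows $\Delta_j^{-p}\ell_j^\top$.

**Lemma D.1.** *If $B=\operatorname{diag}(Q^{-1},\dots,Q^{-d'})$ with $Q=(d')^{1/\min\{p,1-p\}}$, then $\|W(Y)-W_\infty(Y)\|=O(1/\sqrt{d'})$.*

*Proof.* Substitute $s=Q^{-j}\sigma$ in row $j$ of (4). That row becomes
$$\int_0^\infty e_j^\top(I+YR)^{-1}\,\frac{c_p\sigma^{-p}}{1+\sigma}\,d\sigma,\qquad R=\operatorname{diag}\Big(\frac1{1+\sigma Q^{l-j}}\Big)_l .$$
Replace $R$ by $\tilde R=\operatorname{diag}(1,\dots,1,\frac1{1+\sigma},0,\dots,0)$, with the fraction in position $j$. We have $\|R-\tilde R\|\le\min\{1,(\sigma+\sigma^{-1})/Q\}$, and both inverses have norm at most $2$. After integration, the row changes by $O(Q^{-p}+Q^{p-1})=O(1/d')$.

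The properties of $\ell_j$ give
$$\ell_j^\top(I+Y\tilde R)=\frac{\sigma+\Delta_j}{1+\sigma}\,e_j^\top .$$
So the modified row equals $\ell_j^\top\int_0^\infty c_p\sigma^{-p}(\sigma+\Delta_j)^{-1}d\sigma=\Delta_j^{-p}\ell_j^\top$. Summing the squared row errors proves the lemma. ∎

### D.2 The Construction

Let $m\to\infty$. Take $\alpha$ with $\alpha\log m\in[\pi\tau_*/2,\ 2\pi\tau_*]$, and put
$$y(\vartheta)=\alpha\tanh(m\cos\vartheta).$$

**Step 1: Factor the symbol.** For $s\in[-1,1]$, write
$$u_s(\vartheta)=\log(1+sy(\vartheta))=\hat u_0+2\sum_{j\ge1}\hat u_j\cos j\vartheta .$$
On the strip $|\operatorname{Im}\vartheta|\le1/(2m)$ we have $|\operatorname{Im}(m\cos\vartheta)|\le\pi/4$. There $|y|\le\alpha$, and
$$|y'|+|u_s'|\le C\alpha m\operatorname{sech}^2(m\cos\operatorname{Re}\vartheta).$$
The right side has integral $O(\alpha)$ over a period. Integration by parts and a contour shift give $|\hat y_j|+|\hat u_j|\le C\alpha e^{-j/(2m)}/j$ for $j\ge1$.

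Define
$$h_s(z)=\exp\Big(-\sum_{j\ge1}\hat u_jz^j\Big)=\sum_{j\ge0}\hat h_jz^j,\qquad G_s=e^{\hat u_0}=1+O(\alpha).$$
Then $|h_s(e^{\mathrm i\vartheta})|^2(1+sy(\vartheta))=G_s$. The norm $\sum_j|\hat a_j|e^{|j|/(4m)}$ is submultiplicative, and $\alpha\log m=O(1)$. Hence
$$\sum_j\big(|\hat y_j|+|\hat h_j|\big)e^{|j|/(4m)}=O(1).\tag{6}$$

**Step 2: Tune the phases.** Since $y(\pi/2)=0$, we have $h_s(\mathrm i)=G_s^{1/2}e^{-\mathrm i\omega(s)}$, where $\omega(s)=\sum_{j\ge1}\hat u_j\sin(j\pi/2)$. The symmetry $y(\vartheta+\pi)=-y(\vartheta)$ gives $G_{-s}=G_s$ and $\omega(-s)=-\omega(s)$. It also shows that the odd-frequency part of $u_s$ is $\operatorname{artanh}(sy)$.

For odd $j$, the mean of $\cos j\vartheta/\cos\vartheta$ over a period is $\sin(j\pi/2)$. Therefore
$$\omega(s)=\frac1\pi\int_0^{\pi/2}\frac{\operatorname{artanh}(sy(\vartheta))}{\cos\vartheta}\,d\vartheta=\frac{s\alpha\log m}\pi+O(\alpha).$$
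Here we used $\int_0^{\pi/2}\tanh(m\cos\vartheta)/\cos\vartheta\,d\vartheta=\log m+O(1)$.

The average $\frac1K\sum_kG_{t_k}^{1/2-p}\cos\omega(t_k)$ is continuous in $\alpha$ and equals $\mathsf c(\alpha\log m/\pi)+O(\alpha)$. Since $\mathsf c$ changes sign at $\tau_*$, we may fix
$$\alpha=\frac{\pi\tau_*+o(1)}{\log m}\qquad\text{with}\qquad\sum_kG_{t_k}^{1/2-p}\cos\omega(t_k)=0.\tag{7}$$
All $t_k\tau_*$ lie in $(0,\pi)$, so
$$S:=\frac1K\sum_kG_{t_k}^{1/2-p}\sin\omega(t_k)\ \longrightarrow\ \frac1K\sum_k\sin(t_k\tau_*)>0 .$$

**Step 3: Build an approximate null vector.** Let $n=2\lceil m\log^{18}m\rceil$, so that $\sqrt{m/n}=O(\alpha^9)$. Let $Y'=(\hat y_{j-l})$ be the real symmetric Toeplitz matrix of order $3n$. Then $\|Y'\|\le\alpha$.

Associate to a candidate $\ell$ for row $j$ of $W_\infty(sY')$ the polynomial $P(z)=\sum_{l\le j}\ell(l)z^{j-l}$, which has $P(0)=1$. With normalized integrals over the unit circle,
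$$\ell^\top(I+sY')\ell=\int|P|^2(1+sy)=G_s\int|P/h_s|^2=G_s+\int|P-h_s|^2(1+sy).$$
The last equality holds because $P/h_s$ is analytic and equals $1$ at the origin. Compare the minimizer with the Taylor polynomial of $h_s$, and use (6). For $j>n$, this shows that row $j$ of $W_\infty(sY')$ is within $O(e^{-n/(4m)})$ of row $j$ of the lower triangular Toeplitz matrix $(G_s^{-p}\hat h_{j-l})$.

Define $\zeta_j=\sqrt{2/n}\;\mathrm i^{\,j}$ for $n<j\le2n$, and $\zeta_j=0$ otherwise. Then $\zeta=v+\mathrm iv'$, where $v$ and $v'$ are real unit vectors. On $\mathbb Z$, shifts satisfy $\|\zeta_{\cdot+q}-\mathrm i^q\zeta\|\le2\sqrt{|q|/n}$. So every Toeplitz matrix $T=(\hat a_{j-l})$ whose coefficients obey the bound in (6) satisfies
$$T^\top\zeta=\Big(\sum_q\hat a_q\mathrm i^q\Big)\zeta+O(\sqrt{m/n}).$$
The row errors above contribute only $O(\sqrt n\,e^{-n/(4m)})$. Thus
$$Y'\zeta=O(\alpha^9),\qquad W_\infty(sY')^\top\zeta=G_s^{1/2-p}e^{-\mathrm i\omega(s)}\zeta+O(\alpha^9).\tag{8}$$

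From now on, $\mathbb E$ averages over $k\in\{1,\dots,K\}$ and the client sign $\varsigma=\pm1$, and $s=\varsigma t_k$. Put
$$J'=\mathbb E\big[W_\infty(sY')(I+\varsigma Y')\big],\qquad U=\mathbb E\big[\varsigma\,W_\infty(sY')\big].$$
By (7) and (8), $J'^\top\zeta=O(\alpha^9)$ and $U^\top\zeta=-\mathrm iS\zeta+O(\alpha^9)$. Taking real parts gives
$$J'^\top v=O(\alpha^9),\qquad U^\top v=Sv'+O(\alpha^9).\tag{9}$$

**Step 4: Add two coordinates.** Let $d'=3n+2$, and take $B$ from Lemma D.1. For vectors $z_1,z_2$ of norm $O(\alpha^3)$, let
$$Y=\begin{pmatrix}Y'&z_1&z_2\\z_1^\top&\gamma_1&0\\z_2^\top&0&\gamma_2\end{pmatrix},\qquad\gamma_1=\alpha,\quad\gamma_2=-\alpha .$$
Then $\|Y\|\le\alpha+O(\alpha^3)$. By (3) and Lemma D.1,
$$J=J_\infty+O(\alpha^9),\qquad J_\infty:=\mathbb E\big[W_\infty(sY)(I+\varsigma Y)\big].\tag{10}$$
By triangularity, the first $3n$ rows of $J_\infty$ are exactly $(J',\,Uz_1,\,Uz_2)$.

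For $j=1,2$, row $3n+j$ of $W_\infty(sY)$ is
$$(1+s\gamma_j)^{-p}\big(-s\,z_j^\top(I+sY')^{-1},\ e_j^\top\big)+O(\alpha^6),$$
where $e_j\in\mathbb R^2$. To see this, minimize first over the leading $3n$ coordinates. The remaining Schur complement is $\operatorname{diag}(1+s\gamma_1,1+s\gamma_2)+O(\alpha^6)$.

Multiply this row by $I+\varsigma Y$, and use $(I+sY')-t_k(I+\varsigma Y')=(1-t_k)I$. Row $3n+j$ of $J_\infty$ is then
$$\big(z_j^\top M_j,\ a\,e_j^\top\big)+O(\alpha^6),\tag{11}$$
where
$$M_j=\mathbb E\big[\varsigma(1-t_k)(1+s\gamma_j)^{-p}(I+sY')^{-1}\big],\qquad a=\mathbb E\big[(1+s\alpha)^{-p}(1+\varsigma\alpha)\big]=1+O(\alpha).$$
The factor $1-t_k$ is the weight of the aligned state. This is where the construction needs alignment.

The matrices $M_j$ are symmetric, and
$$M_1-M_2=-2p\alpha\,\mathbb E[t_k(1-t_k)]\,I+O(\alpha^2).$$
In $M_1+M_2$, the scalar coefficient of $(I+sY')^{-1}$ is odd in $\varsigma$. Also $(I+sY')^{-1}v'=v'+O(\alpha^9)$ by (8). Hence
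$$\|(M_1-M_2)^{-1}\|=O(1/\alpha),\qquad(M_1+M_2)v'=O(\alpha^9).\tag{12}$$

**Step 5: Produce an exact negative eigenvalue.** Let $b=(b_0,b_1,b_2)\in\mathbb R^{3n}\times\mathbb R\times\mathbb R$ range over the ball $\|b\|\le\alpha^8$. Define
$$w=(M_1-M_2)^{-1}b_0=O(\alpha^7),\qquad w_1=-\alpha^6v'+w,\qquad w_2=-\alpha^6v'-w .$$
By (9), $v^\top Uw_j=-S\alpha^6+O(\alpha^7)<0$. The equation
$$a\lambda_j^2-b_j\lambda_j+v^\top Uw_j=0$$
therefore has a unique positive root. It is continuous in $b$ and satisfies $\lambda_j=(\sqrt S+o(1))\alpha^3$.

Set $z_j=w_j/\lambda_j=O(\alpha^3)$ in Step 4, and call the resulting matrix $J(b)$. Put $x(b)=(v,\lambda_1,\lambda_2)\ne0$. By (9)–(12), the first block of $J(b)^\top x(b)$ is
$$J'^\top v+M_1w_1+M_2w_2+O(\alpha^9)=b_0+O(\alpha^9).$$
Its last two entries are
$$v^\top Uz_j+a\lambda_j+O(\alpha^9)=b_j+O(\alpha^9).$$
These estimates are uniform over the ball.

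The matrix $D=B^{1-p}$ does not depend on $b$. Put $\sigma=\alpha^9/\|D^{-1}\|>0$. The continuous map
$$b\ \longmapsto\ b-J(b)^\top x(b)-\sigma D^{-1}x(b)$$
has values of norm $O(\alpha^9)$. For large $m$, it sends the ball of radius $\alpha^8$ into itself, so it has a fixed point by Brouwer's theorem. At that point,
$$DJ^\top x=-\sigma x .$$
The matrices $DJ^\top$, $JD$, $DJ$ and $A$ have the same spectrum. Thus $-\sigma$ is an eigenvalue of $A$, and the two-client instance is unstable.

**Step 6: Match the parameters.** The instance has
$$d'=m^{1+o(1)},\qquad\log\operatorname{cond}(B)\le d'\log Q=m^{1+o(1)},\qquad\delta\le\frac{\pi\tau_*+o(1)}{\log m}.$$
Choose $m=\lceil\exp(\Lambda/(1+\nu/2))\rceil$. For large $\Lambda$, both $d'$ and $\log\operatorname{cond}(B)$ are at most $e^\Lambda=\min\{d,\log\kappa\}$, and $\delta\le(1+\nu)\pi\tau_*/\Lambda$. ∎
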